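# The optimal distribution-free Glivenko–Cantelli rate for ranks in the unit ball of $\mathbb R^d$ is $n^{-1/(2d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the Glivenko–Cantelli theorem holds at rate $n^{-1/2}$, uniformly over all continuous distributions. In $\mathbb R^d$, $d\ge2$, Hallin, del Barrio, Cuesta-Albertos and Matrán proved it for center-outward ranks, one distribution at a time and with no rate. We determine how far such a result can be improved. Call *distribution function* any rule that assigns to each absolutely continuous law a map pushing it forward to the spherical uniform law on the unit ball. For every such rule, and every estimator of its values at $n$ i.i.d. observations, the worst-case expected average error over Gaussian mixtures is at least $n^{-1/(2d)}/6$. Sorting along a space-filling curve attains this rate, and its deviation inequality is optimal up to constants depending on $d$. For the center-outward distribution function itself, no estimator has any rate valid for all smooth positive densities. Whatever the distribution function, no estimator that is continuous at samples of distinct points is uniformly consistent. Finally, we modify the center-outward ranks so that their average error has the optimal uniform rate. Their population limit is unchanged for densities supported on a prescribed cube and bounded by a prescribed constant.

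*Keywords:* multivariate ranks; center-outward distribution function; Glivenko–Cantelli theorem; minimax lower bound; Ramsey's theorem.

## 1. Introduction

In dimension one, the accuracy of ranks does not depend on the population. Let $Z_1,\dots,Z_n$ be i.i.d. with continuous distribution function $F$ and ranks $R_1,\dots,R_n$. Then $\max_i|R_i/n-F(Z_i)|$ exceeds $t$ with probability at most $2e^{-2nt^2}$, by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart 1990). No moment or smoothness condition is involved.

For $d\ge 2$, one first has to choose a notion of distribution function and a way of ranking the sample. We ask how much of the univariate guarantee the best choice can retain.

### 1.1. Ranks and the Glivenko–Cantelli property

Building on Chernozhukov et al. (2017), Hallin, del Barrio, Cuesta-Albertos and Matrán (2021), hereafter HBCM, define the *center-outward distribution function* $F_\pm$ of a law $P$. It is the gradient of a convex function pushing $P$ forward to the spherical uniform law $U_d$ on the unit ball. Its empirical version $F_\pm^{(n)}$ is the optimal assignment of the sample to a grid. HBCM require two properties of a multivariate notion of ranks.

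**(DF⁺)** *The ranks are distribution-free and essentially maximal ancillary.*

**(GC)** *The largest distance between the empirical and population distribution functions at the observations tends to zero almost surely.*

They prove (DF⁺) for all absolutely continuous laws. They prove (GC), without moment assumptions, for a class containing all laws with a positive continuous density. Univariate ranks have a third property.

**(UGC)** *The expected error is bounded by a sequence that tends to zero and does not depend on the absolutely continuous law $P$.*

Rank methods are meant for situations where nothing is known about the density. In those situations, (UGC) is what tells us how many observations are enough.

We show that the best rate in (UGC), over all notions of distribution function with reference law $U_d$, is $n^{-1/(2d)}$. The lower bound assumes no monotonicity, continuity or equivariance. It rests on the fact that every way of ranking points of $\mathbb R^d$ reduces, at some Gaussian mixture, to ranking their first coordinates.

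### 1.2. Rates for multivariate ranks

Four lines of work are relevant.

(a) *Componentwise and spatial ranks.* These are consistent uniformly in $P$; see Gnettner, Yeon and Kokoszka (2026) for the spatial case. Their population versions do not push $P$ to a fixed law, and they are not distribution-free.

(b) *Ranks based on measure transportation.* The consistency theory has been extended by Ghosal and Sen (2022) and Segers (2022), among others. For bi-Lipschitz transport maps between compactly supported laws, the minimax $L^2$ error is $n^{-1/d}$, up to logarithms and under conditions on the densities (Hütter and Rigollet 2021; Manole et al. 2024). These bounds concern the optimal map, so they leave open whether another map is easier to estimate.

(c) *Arbitrary transport maps.* The closest lower bound we know is due to Balakrishnan (2026). He lets the estimator aim at any valid transport map and bounds its risk by that of estimating a distribution in Wasserstein distance. On the usual density classes, this gives at most the order $n^{-1/d}$, up to logarithms. That argument cannot reach our bound, since every assignment to a good grid already reproduces $U_d$ to within $n^{-1/d}$. The obstacle here is that different samples must lead to the *same* map.

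(d) *Space-filling curves.* Sorting along a Hilbert curve is a known substitute for optimal assignment (Bernton et al. 2019). Li et al. (2022) obtain the upper bound $n^{-1/(2d)}$ for an associated distance, and Proposition 4.1 below is a version of their argument. To our knowledge, it was not known that no other method does better.

Ramsey's theorem has been used to reduce arbitrary algorithms to comparison-based ones by Moran, Snir and Manber (1985), and in optimal stopping by Correa et al. (2019). Cristi, Kong and Zhang (2026) combine it with Lebesgue points, as we do.

### 1.3. Outline of the paper

Section 2 gives the general lower bound. Section 3 shows that (UGC) fails altogether for the center-outward distribution function, and for all estimators that are continuous in the data. Section 4 constructs ranks that attain the bound, and Section 5 concludes. Proofs are in Appendices A–C.

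### 1.4. Notation

Throughout, $d\ge2$ and $n\ge2$. Write $B(y,t)$ for a closed ball and $\mathbb B=B(0,1)$. Under $U_d$, the norm is uniform on $[0,1]$ and the direction is independent of it and uniform. The density of $U_d$ is $\|u\|^{1-d}/(d\,\mathrm{vol}\,\mathbb B)$, so
$$U_d\big(B(y,t)\setminus B(0,r)\big)\le t^dr^{1-d}/d. \tag{1.1}$$

Let $\mathcal P_d$ be the class of absolutely continuous laws on $\mathbb R^d$, and $\mathcal P_d^\infty$ the subclass with everywhere positive $C^\infty$ densities. For a finitely supported law $\nu$, put $\nu^\eta=\nu*\mathcal N(0,\eta^2I)$. Let $\mathcal M_d\subset\mathcal P_d^\infty$ be the class of these Gaussian mixtures. The Glivenko–Cantelli theorem of HBCM applies to every law in $\mathcal P_d^\infty$.

The symbol $\#$ denotes push-forward, $W_\infty$ is the $\infty$-Wasserstein distance, and $Z=(Z_1,\dots,Z_n)$ is an i.i.d. sample from $P$.

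## 2. A lower bound for all distribution functions

### 2.1. Distribution functions and their empirical versions

**Definition 2.1.** A *distribution function* is a family $G=(G_P)_{P\in\mathcal P_d}$ of Borel maps $G_P:\mathbb R^d\to\mathbb B$ with $G_P\#P=U_d$. An *empirical version* is any Borel map $T=(T_1,\dots,T_n):\mathbb R^{nd}\to\mathbb B^n$. Its maximal and average errors are
$$\Delta_{\max}=\max_i\|T_i(Z)-G_P(Z_i)\|,\qquad \Delta_{\rm av}=\frac1n\sum_{i}\|T_i(Z)-G_P(Z_i)\|.$$

**Definition 2.2.** An empirical version is a *rank map* if, almost everywhere, it commutes with permutations of the observations and its value is an arrangement of a fixed grid of $n$ distinct points.

A rank map is uniform over the $n!$ arrangements of its grid. Together with the order statistic, it determines the sample. It therefore satisfies (DF⁺), by the argument of HBCM (Proposition 2.5). After tie-breaking at the origin, $F^{(n)}_\pm$ is a rank map. Our lower bounds are not restricted to rank maps, and they use $G_P$ only for $P\in\mathcal P_d^\infty$.

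### 2.2. Reduction to univariate ranks

Let $R$ be the vector of ordinary ranks of the first coordinates of $Z_1,\dots,Z_n$.

**Proposition 2.1.** *Let $h:\mathbb R^{nd}\to\mathbb R^q$ be bounded and Borel, let $O\subset\mathbb R^d$ be open and nonempty, and let $\varepsilon>0$. There are a finitely supported law $\nu$ on $O$ and a map $\tau$ from permutations to the range of $h$ such that, under $P=\nu^\eta$ and for all small $\eta$,*
$$\mathbb E\|h(Z)-\tau(R)\|\le\varepsilon .$$

In particular, every rank map coincides with a function of $R$, with probability arbitrarily close to one, at some Gaussian mixture.

### 2.3. The bound

A univariate rank fluctuates by about $\sqrt n$, so it can distinguish only about $\sqrt n$ groups of observations. Covering $\mathbb B$ with $\sqrt n$ balls requires a radius of order $n^{-1/(2d)}$. Our main result makes this precise.

**Proposition 2.2.** *Let $G$ be any distribution function, and let an empirical version be given for each $n$.*

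*(i) For every $n$,*
$$\sup_{P\in\mathcal M_d}\mathbb E\,\Delta_{\rm av}\ \ge\ \tfrac16\,n^{-1/(2d)} .$$

*(ii) For every $n$ and $0<t\le1/8$,*
$$\sup_{P\in\mathcal M_d}\mathbb P(\Delta_{\max}>t)\ \ge\ e^{-25}\exp\{-11\,n\,(8t)^{2d}\}.$$

*(iii) For every positive sequence $a_n\to0$, there is a single $P\in\mathcal P_d^\infty$ such that $\mathbb E\,\Delta_{\rm av}\ge a_nn^{-1/(2d)}$ for infinitely many $n$.*

**Remark 2.1.** Part (i) also limits the Hájek representation of rank statistics. Let $T$ be a rank map whose grid has mean zero, and let $\sum c_i=0$ and $\sum c_i^2=1$. The errors $e_i=T_i(Z)-G_P(Z_i)$ are exchangeable, and their average has second moment $1/(3n)$. Hence
$$\mathbb E\Big\|\sum_ic_iT_i(Z)-\sum_ic_iG_P(Z_i)\Big\|^2=\frac n{n-1}\Big(\mathbb E\|e_1\|^2-\frac1{3n}\Big).$$
The supremum of this remainder over $P$ is at least $n^{-1/d}/36-1/(3n)$.

## 3. Two obstructions to uniform consistency

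In HBCM, the rank proper is a multiple of the norm of $F_\pm^{(n)}$, and the sign is its direction. The error on the norm is
$$\Delta_{\rm rad}=\frac1n\sum_i\big|\,\|T_i(Z)\|-\|G_P(Z_i)\|\,\big|\ \le\ \Delta_{\rm av}.$$
An estimator that ignores the data and takes $\|T_i\|=1/2$ has $\mathbb E\Delta_{\rm rad}=1/4$ for every $P$. In the two situations below, nothing does better in the worst case.

### 3.1. The center-outward distribution function

**Proposition 3.1.** *Let $G_P=F_\pm$, and let any empirical version be given for each $n$.*

*(i) For every $n$, $\sup_{P\in\mathcal M_d}\mathbb E\,\Delta_{\rm rad}\ge1/4$.*

*(ii) For every positive sequence $a_n\to0$, there is a $P\in\mathcal P_d^\infty$ such that $\mathbb E\,\Delta_{\rm av}\ge a_n$ for infinitely many $n$.*

Thus no rate can be added to Propositions 2.4 and 3.3 of HBCM under their assumptions. Changing the grid, the interpolation or the estimator does not help.

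### 3.2. Continuity in the observations

Univariate ranks are locally constant, hence continuous, on the set of samples with distinct points. For $d\geq2$, this continuity is incompatible with (UGC).

**Proposition 3.2.** *Let $T$ be continuous on the set of $n$-tuples of distinct points. Then $\sup_{P\in\mathcal M_d}\mathbb E\,\Delta_{\rm rad}\ge1/4$ for every distribution function $G$.*

This applies, for instance, to the barycentric maps of entropically regularized assignments, whatever positive regularization is chosen for each $n$.

## 4. Ranks that attain the bound

Let $K=[0,1]^d$. Let $H:[0,2^d]\to[0,2]^d$ be the Hilbert curve, scaled and oriented so that $H([0,1])=K$. We use three standard facts (see He and Owen 2016): $H$ preserves Lebesgue measure, almost every point has one preimage, and
$$\|H(s)-H(t)\|\le2\sqrt{d+3}\,|s-t|^{1/d}. \tag{4.1}$$

Put $g(z)=\min H^{-1}(z)$ on $K$, and extend $g$ by any Borel injection of $\mathbb R^d\setminus K$ into $(1,2]$. Since $g$ is injective, $g(Z_1)$ has a continuous distribution function $\Phi_P$. Let $t_1<\dots<t_n$ be the ordered values of the $g(Z_i)$, and let $R^g_i$ be the rank of $g(Z_i)$.

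### 4.1. Sorting along a curve

There is a curve $\Gamma:[0,1]\to\mathbb B$ that pushes Lebesgue measure to $U_d$ and satisfies $\|\Gamma(s)-\Gamma(t)\|\le L_d|s-t|^{1/d}$ (Appendix C.1). Choose $u_k\in((k-1)/n,k/n)$ so that the points $\Gamma(u_k)$ are distinct.

**Proposition 4.1.** *The maps $G_P=\Gamma\circ\Phi_P\circ g$ form a distribution function, and $T_i=\Gamma(u_{R_i^g})$ is a rank map. For all $P\in\mathcal P_d$ and $t>0$,*
$$\mathbb P(\Delta_{\max}>t)\le2\exp\{-2n(t/L_d)^{2d}\}.$$

Together with Proposition 2.2, this answers the question of the introduction.

**Corollary 4.1.** *With infima taken over all distribution functions and empirical versions,*
$$\tfrac16\,n^{-1/(2d)}\le\inf_{G,T}\sup_{P\in\mathcal P_d}\mathbb E\Delta_{\rm av}\le\inf_{G,T}\sup_{P\in\mathcal P_d}\mathbb E\Delta_{\max}\le 2L_d\,n^{-1/(2d)} .$$
*For $0<t\le1/8$ and $0<\alpha\le e^{-50}$, the least $n$ for which some pair $(G,T)$ has $\sup_P\mathbb P(\Delta_{\max}>t)\le\alpha$ is of order $t^{-2d}\log(1/\alpha)$, with constants depending only on $d$. Both statements remain true if $T$ must be a rank map.*

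### 4.2. Center-outward ranks after spreading the sample

The ranks of Proposition 4.1 give up the geometry of $F_\pm$, even at very regular laws. We now keep $F_\pm$ on a prescribed class and change it only elsewhere. The device is to spread out the overcrowded parts of the sample before computing the optimal assignment.

Fix $\Lambda\ge2$. We use grids satisfying the following condition, for a fixed constant $A$.

**Assumption (A).** The grid consists of $n$ distinct points of $\mathbb B$, and its uniform law is within $W_\infty$-distance $An^{-1/d}\log n$ of $U_d$.

The grid $\{\Gamma(u_k)\}$ qualifies. So do the tie-broken product grids of HBCM with about $n^{1/d}$ radii, if their directions represent the cells of an equal-area partition of the sphere with diameters $O(n^{-1/d})$.

Define
$$\sigma_0=0,\qquad\sigma_k=\max(\sigma_{k-1},t_k)+\frac1{n\Lambda},\qquad \widehat X_i=H(\sigma_{R_i^g}).$$
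The $\sigma_k$ are the departure times of a single-server queue with arrival times $t_k$ and service time $1/(n\Lambda)$ (Lindley 1952). They lie in $[0,3]\subset[0,2^d]$.

Assign the list $H(\sigma_1),\dots,H(\sigma_n)$ to the grid so as to minimize the sum of squared distances, taking the lexicographically first solution. Let $\widetilde T_i$ be the gridpoint assigned to entry $R^g_i$ of the list.

The population counterparts are
$$D_P(t)=\max_{0\le u\le t}\Big\{u+\frac{\Phi_P(t)-\Phi_P(u)}\Lambda\Big\},\qquad S_P=H\circ D_P\circ g,\qquad \widetilde G_P=F_\pm^{Q}\circ S_P,$$
where $F_\pm^Q$ is the center-outward distribution function of $Q=S_P\#P$.

**Proposition 4.2.** *Let Assumption (A) hold. Then $\widetilde G$ is a distribution function and $\widetilde T$ is a rank map. With $C$ depending only on $d$, $\Lambda$ and $A$, the following hold.*

*(i) For every $P\in\mathcal P_d$, $\ \mathbb E\,\Delta_{\rm av}\le Cn^{-1/(2d)}$.*

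*(ii) If $P$ is supported on $K$ with density at most $\Lambda$, then $\widetilde G_P=F_\pm$ on $K$.*

*(iii) If $P$ is supported on $K$ with density at most $\Lambda/2$, then $\mathbb E\,\Delta_{\rm av}\le Cn^{-1/d}(\log n)^{3/2}$.*

Any other cube can replace $K$ after a change of location and scale. Protection against the worst case thus leaves the faster rate of (iii) available.

## 5. Conclusions and perspectives

The Glivenko–Cantelli theorem of HBCM admits neither a rate nor a uniform version in the generality in which it is stated. Uniformity can be restored by changing the population concept outside a regular class. The best resulting rate, $n^{-1/(2d)}$, is the square root of the rate for regular transport maps. Some questions remain open.

(i) The mixtures of Proposition 2.1 are extreme, and the proof gives no lower bound on their variance $\eta^2$. How does the optimal error, over all distribution functions, depend on an upper bound for a density on $K$?

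(ii) Proposition 4.2 controls only the average error. Can the optimal rate for $\Delta_{\max}$ be reached while keeping $F_\pm$ on a nonparametric class?

(iii) Our constructions depend on the coordinate system, and we do not claim that their quantile regions are connected for every $P$. Is the optimal rate compatible with orthogonal equivariance, or with $G_P$ being a homeomorphism for every $P\in\mathcal P_d^\infty$?

## Appendix A. Proofs for Section 2

Let $h$ be bounded and Borel on $\mathbb R^{nd}$. Call $\{x_1,\dots,x_N\}\subset\mathbb R^d$ *regular for $h$* if the first coordinates are distinct and every $n$-tuple of distinct elements is a Lebesgue point of $h$. By Lebesgue's theorem and Fubini, almost every $N$-tuple is regular.

Write a sample from $\nu^\eta$, where $\nu=\sum p_j\delta_{x_j}$, as $X_i=x_{J_i}+\eta\xi_i$. Here the labels $J_i$ and the standard normal vectors $\xi_i$ are independent. Put $x_J=(x_{J_1},\dots,x_{J_n})$, and let $\mathcal D$ be the event that the labels are distinct. If the centers are regular for $h$, then
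$$\mathbb P(\mathcal D^c)\le n^2\max_jp_j,\qquad \lim_{\eta\to0}\mathbb E\big[\|h(X)-h(x_J)\|\,1_{\mathcal D}\big]=0. \tag{A.1}$$

### A.1. Proof of Proposition 2.1

Partition the range of $h$ into finitely many pieces of diameter at most $\varepsilon/3$. Choose $M\ge n$ with $2n^2\sup\|h\|/M\le\varepsilon/3$. Take a regular set $\{x_1,\dots,x_N\}\subset O$, indexed by increasing first coordinate.

Color each set $\{j_1<\dots<j_n\}$ by the list, indexed by permutations $\pi$, of the pieces containing $h(x_{j_{\pi(1)}},\dots,x_{j_{\pi(n)}})$. The number of colors does not depend on $N$. By Ramsey's theorem, if $N$ is large there are $M$ indices whose $n$-subsets all have the same color. Relabel them $1,\dots,M$ in increasing order, and put
$$\nu=\frac1M\sum_{j\le M}\delta_{x_j},\qquad\tau(\pi)=h(x_{\pi(1)},\dots,x_{\pi(n)}).$$

On $\mathcal D$, let $\pi_J$ be the rank vector of $J$. Then $\|h(x_J)-\tau(\pi_J)\|\le\varepsilon/3$, and $\mathbb P(R\ne\pi_J,\ \mathcal D)\to0$ as $\eta\to0$. The event $\mathcal D^c$ contributes at most $\varepsilon/3$. Now apply (A.1). ∎

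### A.2. Two lemmas

**Lemma A.1.** *Let $(V_i,Y_i)$, $i\le n$, be i.i.d., with $V_i$ uniform on $[0,1]$. Suppose the law of $Y_i$ is at most $U_d/\theta$, where $0<\theta\le1$. Let $R$ be the rank vector of the $V_i$, and let $\tau_1,\dots,\tau_n$ map permutations to $\mathbb R^d$.*

*(i) We have $n^{-1}\sum_i\mathbb E\|\tau_i(R)-Y_i\|\ge\theta n^{-1/(2d)}/6$.*

*(ii) If $\theta=1$ and $0<t\le1/8$, then*
$$\mathbb P\big(\max_i\|\tau_i(R)-Y_i\|>2t\big)\ge e^{-25}\exp\{-11n(8t)^{2d}\}.$$

**Proof.** Put $m=n-1$ and $b_j(v)=n\binom mjv^j(1-v)^{m-j}$. If $\pi(i)=j+1$, then $\mathbb P(R=\pi\mid V_i,Y_i)=b_j(V_i)/n!$. Hence, for Borel sets $E$,
$$\mathbb P\big((V_i,Y_i)\in E\mid R=\pi\big)=\mathbb E\big[b_j(V_1)1_E(V_1,Y_1)\big]. \tag{A.2}$$

Write $b_j(v)=nc_j\exp\{-m\,\mathrm{kl}(j/m,v)\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Then $c_0=c_m=1$, and the usual Stirling bounds give
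$$\sqrt{\frac m{8j(m-j)}}\le c_j\le\sqrt{\frac m{2\pi j(m-j)}},\qquad0<j<m.$$
Since $\sum_{0<j<m}(j(m-j))^{-1/2}\le\pi$, it follows that
$$c_j\ge(2n)^{-1/2},\qquad \frac1n\sum_j\sup b_j=\sum_jc_j\le2+\sqrt{\pi m/2}\le4\sqrt n. \tag{A.3}$$

(i) Let $t>0$ and $r=tn^{1/(2d)}$. The event $\|Y_i\|\le r$ has probability at most $r/\theta$. On its complement, condition on $R$ and use (A.2), (A.3) and (1.1). This gives
$$\frac1n\sum_i\mathbb P\big(\|\tau_i(R)-Y_i\|\le t\big)\le\frac1\theta\Big(r+\frac{4\sqrt n\,t^dr^{1-d}}d\Big)\le\frac{3tn^{1/(2d)}}\theta .$$
Integrate the complementary probability over $0<t<\theta n^{-1/(2d)}/3$.

(ii) Let $w_0=\max\{(8t)^d,n^{-1/2}\}\le1$, and let $w$ be the power of $2$ in $[w_0/2,w_0)$. The event $\{1/4\le V_1\le3/4,\ \|Y_1\|>1/4\}$ has probability at least $1/4$. So some interval $I\subset[1/4,3/4]$ of length $w$ has $\mathbb P(V_1\in I,\|Y_1\|>1/4)\ge w/2$.

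By (1.1), $U_d(B(y,2t)\setminus B(0,1/4))\le(8t)^d/(4d)\le w/4$. Therefore
$$\mathbb P(V_1\in I,\ \|Y_1-y\|>2t)\ge w/4\quad\text{for every }y.$$

Choose $j$ with $|j/m-v|\le w+1/m$ for all $v\in I$. Since $\mathrm{kl}(a,v)\le(a-v)^2/(v(1-v))$, we have
$$b_j\ge\sqrt{n/2}\,\exp(-11nw^2-11)\quad\text{on }I.$$
For each $\pi$, apply (A.2) to the index $i$ of rank $j+1$, with $y=\tau_i(\pi)$. The probability in (ii) is then at least $(w/4)\sqrt{n/2}\,\exp(-11nw^2-11)$. Finally, $w\sqrt n\ge1/2$, $nw^2\le n(8t)^{2d}+1$ and $8\sqrt2<e^3$. ∎

The next lemma is a mixing argument of the kind used to prove arbitrarily slow convergence (Devroye 1983).

**Lemma A.2.** *Let $r_n>0$, and let $\rho_n:\mathcal P_d\to[0,\infty)$ be continuous in total variation. Suppose that each $\theta\in(0,1)$ has a constant $c(\theta)>0$ with the following property. For all $n$, all $P_0\in\mathcal P_d$ and all nonempty open $O$, some finitely supported $\nu$ on $O$ satisfies*
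$$\rho_n\big((1-\theta)P_0+\theta\nu^\eta\big)\ge c(\theta)r_n\quad\text{for all small }\eta.$$
*Then, for every positive sequence $a_n\to0$, some $P\in\mathcal P_d^\infty$ has $\rho_n(P)\ge a_nr_n$ infinitely often.*

**Proof.** Start from $P_0=\mathcal N(0,I)$, $\varepsilon_0=1$ and $n_0=1$. At step $k$, put $\theta_k=\varepsilon_{k-1}/2$ and choose $n_k>n_{k-1}$ with $2a_{n_k}\le c(\theta_k)$. The hypothesis gives a mixture $M_k$, with centers outside $B(0,k+1)$, such that $P_k=(1-\theta_k)P_{k-1}+\theta_kM_k$ has $\rho_{n_k}(P_k)\ge2a_{n_k}r_{n_k}$.

Take the variance of $M_k$ so small that its density has $C^k$-norm at most $1$ on $B(0,k)$. Then choose $0<\varepsilon_k\le\varepsilon_{k-1}/2$ so that $\rho_{n_k}\ge a_{n_k}r_{n_k}$ within total variation distance $\varepsilon_k$ of $P_k$.

The limit $P$ of the $P_k$ lies within $\sum_{l>k}\theta_l\le\varepsilon_k$ of $P_k$ for every $k$. It is a mixture of $P_0$, with positive weight, and of the $M_k$, with weights at most $2^{-k}$. Its density is therefore positive and smooth. ∎

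### A.3. Proof of Proposition 2.2

Let $\rho_n(P)$ be the infimum of $n^{-1}\sum_i\mathbb E\|T_i(Z)-Y_i\|$ over all i.i.d. pairs $(Z_i,Y_i)$ with marginals $P$ and $U_d$. Then $\mathbb E\Delta_{\rm av}\ge\rho_n(P)$ for every $G$. Gluing such pairs to a maximal coupling of $P$ and $P'$ shows that $|\rho_n(P)-\rho_n(P')|\le2n\,d_{\rm TV}(P,P')$.

Fix $P_0\in\mathcal P_d$ and $\theta\in(0,1]$. Given $x\in\mathbb R^{nd}$ and $i$, keep $x_i$ and replace each other entry independently, with probability $1-\theta$, by a fresh draw from $P_0$. Let $h_i(x)\in\mathbb B$ be the expectation of $T_i$ at the resulting sample.

Let $P=(1-\theta)P_0+\theta P_1$, and let $(Z_i,Y_i)$ be pairs as above. Let $(X_i,Y_i')$ be i.i.d., where $X_i\sim P_1$ and $Y_i'$ given $X_i$ follows the conditional law of $Y_i$ given $Z_i$. The law of $Y'_i$ is at most $U_d/\theta$.

We can generate $(Z_i,Y_i)$ by taking $(X_i,Y_i')$ with probability $\theta$, and otherwise an independent pair built in the same way from $P_0$. Restrict to the first alternative at index $i$, and apply Jensen's inequality given $(X,Y')$:
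$$\mathbb E\|T_i(Z)-Y_i\|\ge\theta\,\mathbb E\|h_i(X)-Y_i'\|. \tag{A.4}$$

The map $h=(h_1,\dots,h_n)$ does not depend on $P_1$. Apply Proposition 2.1 to it and take $P_1=\nu^\eta$. Let $V_i$ be the probability integral transform of the first coordinate of $X_i$. By (A.4) and Lemma A.1(i), for all small $\eta$,
$$\rho_n\big((1-\theta)P_0+\theta\nu^\eta\big)\ge\theta^2n^{-1/(2d)}/6-\varepsilon .$$
Taking $\theta=1$ and $\varepsilon\to0$ proves (i). Lemma A.2, with $r_n=n^{-1/(2d)}$ and $c(\theta)=\theta^2/12$, proves (iii).

For (ii), apply Proposition 2.1 to $h=T$, and put $Y_i=G_P(Z_i)$. By Markov's inequality,
$$\mathbb P(\Delta_{\max}>t)\ge\mathbb P\big(\max_i\|\tau_i(R)-Y_i\|>2t\big)-\varepsilon/t .$$
Use Lemma A.1(ii) and let $\varepsilon\to0$. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

Every law $P$ on $\mathbb R^d$ has a unique coupling $\gamma_P$ with $U_d$ whose support is cyclically monotone, and $P\mapsto\gamma_P$ is weakly continuous (McCann 1995, Corollary 14 and Lemma 9). For $P\in\mathcal P_d$, it is the law of $(Z_1,F_\pm(Z_1))$.

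*A common estimate.* Fix $P_0\in\mathcal P_d$, $\theta\in(0,1]$, distinct points $x_1,\dots,x_N$ and positive weights $p_j$ summing to one. Put
$$P_*=(1-\theta)P_0+\theta\sum_j p_j\delta_{x_j}.$$
Let $\mu_j$ be the conditional law, under $\gamma_{P_*}$, of the second component given that the first is $x_j$.

Now let $P_1=\sum p_j\mathcal N(x_j',\eta^2I)$ and $P=(1-\theta)P_0+\theta P_1$. Let $\mu_j'$ be the law of $F_\pm(x_j'+\eta\xi_1)$, where $F_\pm$ belongs to $P$. We claim that $\mu'_j\to\mu_j$ weakly as $(x',\eta)\to(x,0)$. Indeed, $\theta p_j$ times the joint law of $x_j'+\eta\xi_1$ and its image is at most $\gamma_P$. Any limit point $\mu$ therefore satisfies $\theta p_j\,\delta_{x_j}\otimes\mu\le\gamma_{P_*}$. Since $P_*(\{x_j\})=\theta p_j$, this forces $\mu=\mu_j$.

Let $\ell$ be either the identity or the norm on $\mathbb B$, and put $m(\mu)=\min_y\int\|y-\ell(u)\|\,\mu(du)$. This functional is weakly continuous and at most $1$. Let $h=(h_1,\dots,h_n)$ be bounded and Borel, with components in the same space as $\ell$, and let $\varepsilon>0$.

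Choose $x'$ regular for $h$, and so close to $x$ that $m(\mu_j')\ge m(\mu_j)-\varepsilon/2$ for all $j$ and all small $\eta$. Consider a sample $X$ from $P_1$. Given its labels $J$, the vector $h_i(x'_J)$ is constant, while $F_\pm(X_i)$ has law $\mu'_{J_i}$. By (A.1), for all small $\eta$,
$$\mathbb E\|h_i(X)-\ell(F_\pm(X_i))\|\ge\sum_jp_jm(\mu_j)-n^2\max_jp_j-\varepsilon. \tag{B.1}$$

(i) Take $\theta=1$, $h_i=\|T_i\|$ and $\ell=\|\cdot\|$. Let the $x_j$ form a fine net of the unit sphere. Put
$$C_j=\{u:\langle u,x_j\rangle>\langle u,x_l\rangle\text{ for all }l\ne j\},\qquad p_j=U_d(C_j).$$
The gradient of $u\mapsto\max_j\langle u,x_j\rangle$ pushes $U_d$ to $P_*$, so $\mu_j=U_d(\cdot\mid C_j)$. Since $C_j$ is a cone, the norm is uniform under $\mu_j$, and $m(\mu_j)=1/4$. As the net is refined, $\max p_j\to0$. Part (i) follows from (B.1).

(ii) Put $\rho_n(P)=\mathbb E\Delta_{\rm av}$. This is continuous in total variation. To see it at $P$, approximate $T$ in $L^1(P^n)$ by a continuous map into $\mathbb B^n$. The approximation persists for laws near $P$, and weak continuity of $\gamma_P$ handles the continuous map.

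Given $P_0$, $\theta$ and $O$, take the $x_j$ on a segment in $O$ parallel to the first axis, with $p_j=1/N$. Let $\ell$ be the identity. The support of $\gamma_{P_*}$ is monotone, so the $\mu_j$ are carried by slabs $\{u:u_1\in I_j\}$, where the intervals $I_j\subset[-1,1]$ have disjoint interiors.

For any points $y_j$, the set
$$E=\bigcup_j\big(\{u_1\in I_j\}\cap B(y_j,t)\big)$$
has volume at most $2(2t)^{d-1}$. Since $U_d$ is absolutely continuous, there is $t=t(\theta,d)>0$ for which this forces $U_d(E)\le\theta/2$. As $\theta\sum p_j\mu_j\le U_d$, we get $\sum p_j\mu_j(B(y_j,t))\le1/2$. Hence $\sum p_jm(\mu_j)\ge t/2$.

Apply (B.1) to the map $h$ of (A.4), with $N$ large, $\varepsilon$ small and all $x_j'$ in $O$. This gives $\rho_n(P)\ge\theta t/4$ for all small $\eta$. Lemma A.2 with $r_n=1$ concludes. ∎

### B.2. Proof of Proposition 3.2

We use the planar case of Theorem 1.2 of Blagojević and Ziegler (2014).

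**Theorem B.1.** *If $N$ is a prime power, there is no continuous permutation-equivariant map from the space of $N$-tuples of distinct points of $\mathbb R^2$ to the unit sphere of $\{a\in\mathbb R^N:\sum a_j=0\}$.*

Let $N>n$ be prime. Let the labels $J_i$ be independent and uniform on $\{1,\dots,N\}$, and let $I$ be an independent uniform index in $\{1,\dots,n\}$. For distinct points $x_1,\dots,x_N$ in a fixed plane of $\mathbb R^d$, define
$$a_j(x)=\mathbb E\big[\|T_I(x_J)\|\ \big|\ \mathcal D,\ J_I=j\big].$$
The map $a=(a_1,\dots,a_N)$ is continuous and equivariant. If its coordinates were never all equal, centering and normalizing it would contradict Theorem B.1. So there is an $x$ with $a_1(x)=\dots=a_N(x)=c$.

Let $P=N^{-1}\sum_j\mathcal N(x_j,\eta^2I_d)$ and $Z_i=x_{J_i}+\eta\xi_i$. By continuity of $T$, as $\eta\to0$,
$$\mathbb E\Delta_{\rm rad}\ge\mathbb E\Big[\big|\,\|T_I(x_J)\|-\|G_P(Z_I)\|\,\big|\,1_{\mathcal D}\Big]-o(1).$$

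The event $\mathcal D$ is independent of $(J_I,\xi_I)$, which determines $Z_I$. Given $\mathcal D$ and $(J_I,\xi_I)$, the mean of $\|T_I(x_J)\|$ is $c$. Also, $\|G_P(Z_I)\|$ is uniform on $[0,1]$. By Jensen's inequality, the last expectation is at least
$$\mathbb P(\mathcal D)\int_0^1|c-r|\,dr\ge\tfrac14(1-n^2/N).$$
Let $\eta\to0$, then $N\to\infty$. ∎

## Appendix C. Proofs for Section 4

Let $\Phi_n$ be the empirical distribution function of the $g(Z_i)$, and put $\kappa_n=\sup|\Phi_n-\Phi_P|$. The DKW inequality gives
$$\mathbb P(\kappa_n>s)\le2e^{-2ns^2},\qquad\mathbb E\kappa_n\le\sqrt{\pi/(2n)}. \tag{C.1}$$

### C.1. Proofs of Proposition 4.1 and Corollary 4.1

Let $\Gamma_0$ be the restriction of $H$ to $[0,1]$, followed by a bi-Lipschitz map of $K$ onto $\mathbb B$. Its image of Lebesgue measure has a density bounded away from $0$ and $\infty$. The density $w$ of $U_d$ with respect to this image is therefore bounded below. So $s\mapsto\int_0^sw(\Gamma_0(v))\,dv$ is a bijection of $[0,1]$ with a Lipschitz inverse $\lambda$. The curve $\Gamma=\Gamma_0\circ\lambda$ is $1/d$-Hölder and pushes Lebesgue measure to $U_d$.

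Since $\Phi_P(g(Z_1))$ is uniform, $G_P\#P=U_d$. The map $T$ is a rank map by construction. Both $(k-1)/n$ and $k/n$ lie within $\kappa_n$ of $\Phi_P(t_k)$, hence so does $u_k$. Thus $\Delta_{\max}\le L_d\kappa_n^{1/d}$, and (C.1) proves the proposition.

Jensen's inequality gives $\mathbb E\Delta_{\max}\le2L_dn^{-1/(2d)}$. For the sample size, $n\ge\frac12(L_d/t)^{2d}\log(2/\alpha)$ suffices. Proposition 2.2(ii) shows that $n\ge(8t)^{-2d}\log(1/\alpha)/22$ is necessary when $\alpha\le e^{-50}$. ∎

### C.2. A lemma on convex functions

We shall compare assignments through the Fenchel–Young gap, a standard device in the stability theory of transport maps (Gigli 2011). Smoothness of the potentials is replaced by an averaged bound. Related bounds for Lipschitz convex functions appear in Carlier, Delalande and Mérigot (2025).

For a convex $L$-Lipschitz function $\varphi$ on $\mathbb R^d$, differentiable at $x$, put
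$$\omega_\varphi(x,s)=\max_{\|h\|\le s}\{\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\}.$$
The ratio $\omega_\varphi(x,s)/s$ is continuous and nondecreasing in $s>0$, with values in $[0,2L]$.

**Lemma C.1.** *Let $\varphi$ be convex and $L$-Lipschitz, and let $s>0$.*

*(i) If $X$ has density at most $\Lambda$ on $[0,2]^d$, then $\mathbb E\,\omega_\varphi(X,s)\le C_dL\Lambda s^2$.*

*(ii) If $Y\sim U_d$, then $\mathbb E\,\omega_\varphi(Y,s)\le C_dLs^2\log(e+1/s)$.*

**Proof.** Let $a=s\sqrt d$, and let $e_1,\dots,e_d$ be the coordinate vectors. The expression in braces is nonnegative and convex in $h$, and $B(0,s)$ lies in the convex hull of the points $\pm ae_j$. Hence
$$\omega_\varphi(x,s)\le\sum_j\{\varphi(x+ae_j)+\varphi(x-ae_j)-2\varphi(x)\}.$$
Integrate the $j$th term along a line parallel to $e_j$. The result is $a^2$ times the total increase of the slope of $\varphi$ on that line, which is at most $2La^2$. Fubini's theorem gives (i).

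For (ii), the event $\|Y\|\le s$ contributes at most $2Ls^2$. Outside $B(0,s)$, the density on the line with transverse coordinate $x'\in\mathbb R^{d-1}$ is at most $C_d\max(\|x'\|,s)^{1-d}1_{\{\|x'\|\le1\}}$. The integral of this over $x'$ is at most $C_d\log(e+1/s)$. ∎

### C.3. Proof of Proposition 4.2

*Step 1: the population map.* The function $D_P$ is continuous, and
$$D_P(t)-D_P(t')\ge(\Phi_P(t)-\Phi_P(t'))/\Lambda\quad\text{for }t\ge t'.$$
So $D_P(g(Z_1))$ falls in an interval of length $l$ with probability at most $\Lambda l$. Since $H$ preserves measure, $Q$ has density at most $\Lambda$ on $[0,2]^d$. Therefore $\widetilde G_P$ is well defined and pushes $P$ to $U_d$. The list $(\sigma_k)$ is a symmetric function of the sample, so $\widetilde T$ is a rank map.

Under the assumption of (ii), $\Phi_P$ is $\Lambda$-Lipschitz. Then $D_P(t)=t$, so $S_P$ is the identity on $K$ and $Q=P$. This proves (ii).

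*Step 2: the spread sample.* The points $X_i=S_P(Z_i)$ are i.i.d. with law $Q$. Put $\delta=\max_i\|\widehat X_i-X_i\|\le2\sqrt d$. Solving the recursion gives, almost surely,
$$\sigma_k=\max_{j\le k}\Big\{t_j+\frac{k-j+1}{n\Lambda}\Big\}=\sup_{0\le u\le t_k}\Big\{u+\frac{\Phi_n(t_k)-\Phi_n(u)}\Lambda\Big\}.$$
Thus $|\sigma_k-D_P(t_k)|\le2\kappa_n/\Lambda$. By (4.1) and (C.1),
$$\mathbb E\delta\le Cn^{-1/(2d)}\quad\text{for every }P\in\mathcal P_d. \tag{C.2}$$

Under the assumption of (iii), $D_P(t_k)=t_k$. The uniform order statistics $V_{(k)}=\Phi_P(t_k)$ satisfy $V_{(k)}-V_{(j)}\le\Lambda(t_k-t_j)/2$ for $j\le k$. Therefore
$$0\le\sigma_k-t_k\le\frac1\Lambda\max_{j\le k}\Big\{\frac{k-j+1}n-2(V_{(k)}-V_{(j)})\Big\}.$$
For $l=k-j\ge1$, Chernoff's bound gives
$$\mathbb P\big(V_{(k)}-V_{(j)}\le l/(2n)\big)=\mathbb P\big(\mathrm{Bin}(n,l/(2n))\ge l\big)\le e^{-l/6}.$$
Take a union bound over the pairs with $l\ge18\log n$. With probability at least $1-1/n$, all the differences $\sigma_k-t_k$ are at most $(1+18\log n)/(n\Lambda)$. Hence, in case (iii),
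$$\mathbb E\delta\le C(\log n/n)^{1/d}. \tag{C.3}$$

*Step 3: comparison with the grid.* The points $Y_i=\widetilde G_P(Z_i)$ are i.i.d. with law $U_d$. We use Theorem 1.1 of García Trillos and Slepčev (2015). It implies the following for a density bounded away from $0$ and $\infty$ on a bounded connected Lipschitz domain: the empirical law is within $W_\infty$-distance $Cn^{-1/d}\log n$ of the true law, with probability at least $1-C/n$.

The same then holds for $U_d$. Indeed, $U_d$ is the image, under the Lipschitz map $x\mapsto x-x/\|x\|$, of the density proportional to $\|x\|^{1-d}$ on $\{1<\|x\|<2\}$.

Between two uniform laws on $n$ points, $W_\infty$ is attained by a bijection. By Assumption (A), there is thus an event $\mathcal E$, of probability at least $1-C/n$, on which some arrangement $(Y_i^*)$ of the grid satisfies
$$\max_i\|Y_i^*-Y_i\|\le\zeta_n:=Cn^{-1/d}\log n .$$

*Step 4: stability of the assignment.* Let $\psi$ be a convex function on the unit ball with $\nabla\psi\#U_d=Q$. It is $2\sqrt d$-Lipschitz, and we extend it to a convex function on $\mathbb R^d$ with the same constant. Put
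$$\phi(x)=\max_{u\in\mathbb B}\{\langle x,u\rangle-\psi(u)\},\qquad\beta(x,y)=\phi(x)+\psi(y)-\langle x,y\rangle .$$
Then $\phi$ is $1$-Lipschitz and $\beta\ge0$ on $\mathbb R^d\times\mathbb B$. Almost surely, $Y_i=\nabla\phi(X_i)$, $X_i=\nabla\psi(Y_i)$ and $\beta(X_i,Y_i)=0$ (HBCM, Section 2.1).

Work on $\mathcal E$. The lists $(\widetilde T_i)$ and $(Y_i^*)$ are arrangements of the same grid, and optimality gives $\sum_i\langle\widehat X_i,Y_i^*-\widetilde T_i\rangle\le0$. Therefore
$$\sum_i\beta(X_i,\widetilde T_i)-\sum_i\beta(X_i,Y_i^*)=\sum_i\langle X_i,Y_i^*-\widetilde T_i\rangle\le\sum_i\langle X_i-\widehat X_i,Y_i^*-\widetilde T_i\rangle\le n\delta(\Delta_{\rm av}+\zeta_n).$$

The second sum on the left is controlled by
$$\beta(X_i,Y_i^*)=\psi(Y_i^*)-\psi(Y_i)-\langle\nabla\psi(Y_i),Y_i^*-Y_i\rangle\le\omega_\psi(Y_i,\zeta_n).$$
For the first sum, let $h$ have length $s$ and the direction of $\widetilde T_i-Y_i$. The inequality $\beta(X_i+h,\widetilde T_i)\ge0$ gives
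$$\beta(X_i,\widetilde T_i)\ge s\|\widetilde T_i-Y_i\|-\omega_\phi(X_i,s).$$

Put $\epsilon_n=n^{-1/d}(\log n)^{3/2}$ and $s=2\delta+\epsilon_n$. Combine the last three displays and divide by $n(s-\delta)$. Since $s-\delta\ge\max(s/2,\epsilon_n,\delta)$, we obtain, on $\mathcal E$,
$$\Delta_{\rm av}\le\frac2n\sum_i\frac{\omega_\phi(X_i,s)}s+\frac1{n\epsilon_n}\sum_i\omega_\psi(Y_i,\zeta_n)+\zeta_n. \tag{C.4}$$

*Step 5: expectations.* By Lemma C.1(ii), the last two terms of (C.4) have expectation at most $C\epsilon_n$.

In the first term, $s$ is random. For each $x$, the function $k(x,r)=\omega_\phi(x,r)/(2r)$ is, in $r>0$, the distribution function of a variable with values in $[0,\infty]$. Draw one such variable for each $X_i$, conditionally independently. These variables are i.i.d., and their empirical distribution function has conditional mean $n^{-1}\sum_ik(X_i,\cdot)$. The DKW and Jensen inequalities give
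$$\mathbb E\sup_{r>0}\Big|\frac1n\sum_ik(X_i,r)-\mathbb Ek(X_1,r)\Big|\le\sqrt{\pi/(2n)} .$$

By Lemma C.1(i), $\mathbb Ek(X_1,r)\le Cr$ for every fixed $r$. So the first term of (C.4) has expectation at most $C(\mathbb Es+n^{-1/2})$. Since $\Delta_{\rm av}\le2$ off $\mathcal E$, and $n^{-1/2}\le C\epsilon_n$, we conclude that
$$\mathbb E\Delta_{\rm av}\le C(\mathbb E\delta+\epsilon_n).$$
Now (C.2) gives (i), and (C.3) gives (iii). ∎
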